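# Capacity Planning with Economies of Scale and Storage: Nearly Tight Approximation in the Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning models for battery recycling fix capacities under economies of scale and then store, ship and process a random supply over a multistage scenario tree. We determine, up to a $\log\log T$ factor, how well the core of such a model can be approximated in polynomial time, where $T$ is the number of periods. The core has one material, one processing step, an explicit scenario tree, metric transport costs, and nonnegative processing, holding and disposal costs that are random but common to all zones. For nondecreasing subadditive capacity costs, which include concave costs, we give an $O(\log T/\log\log T)$-approximation. The ratio does not depend on the number of zones or scenarios, and the loss on operating cost is a constant. It matches the worst-case gap of our linear relaxation. We also prove that no constant ratio is achievable unless P = NP, and that no ratio $o(\log T/(\log\log T)^2)$ is achievable unless 3SAT has subexponential algorithms. Subadditivity is essential: with convex capacity costs and integer capacities, a ratio $T^{1-\epsilon}$ would imply FPT = W[1].

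## 1 Introduction

A recycler must commit to plants long before it knows how many batteries will retire, where they will be, or what their contents will be worth. Large plants are cheaper per tonne, so the investment problem is nonconvex. Retired batteries can also wait. A small plant nearby that runs for many periods can therefore replace a large distant plant that runs for few, and the choice between them is made as information arrives.

Brun and Sun (2024) capture these features in BattOpt, a multistage stochastic program with separable concave capacity costs. They solve it by a sequence of mixed-integer programs and prove finite termination. They emphasize the need to handle many zones and scenarios, and their single-scenario instance with 50 zones takes nearly seven hours. This raises the question of what can be guaranteed in polynomial time, and of which dimension of the model limits the guarantee.

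We answer this question for the part of the model that couples capacity, transport and storage, defined in Section 3. The limiting dimension is the horizon $T$. Our contributions are as follows.

1. **Algorithm.** For nondecreasing subadditive capacity costs, rounding one linear program gives a plan whose total cost is at most $O(\log T/\log\log T)$ times the capacity cost, plus 28 times the operating cost, of any other plan (Theorem 1). The scenario tree may branch in every period, and capacity may grow over any number of planning periods.

2. **Lower bounds.**
   - The worst-case gap of the linear program is $\Theta(\log T/\log\log T)$ (Theorem 2).
   - Unless 3SAT has subexponential algorithms, no polynomial-time method improves our ratio by more than $O(\log\log T)$, even for fixed-plus-linear costs on a tree metric (Theorem 3).

3. **Role of economies of scale.** With convex costs and integer capacities, a ratio $T^{1-\epsilon}$ is impossible unless FPT = W[1] (Proposition 2).

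The main difficulty is that rounding moves capacity. Material that was processed nearby may then have to wait until a longer trip is worthwhile, and many such delays can converge on one period. We do not construct a nonanticipative policy that resolves this congestion. We prove by duality that one exists.

Section 2 reviews related work. Section 3 gives the model, Section 4 the algorithm, and Section 5 the lower bounds. Section 6 concludes, and the appendix contains the proofs.

## 2 Literature Review

### 2.1 Capacity Planning and Facility Location

Deterministic single-period metric facility location has constant-factor approximations for concave costs (Hajiaghayi et al. 2003), arbitrary nondecreasing costs (Mahdian and Pál 2003), and hard capacities via linear programming (An et al. 2017). Magnanti and Stratila (2004) reduce separable concave costs to piecewise linear ones. Romeijn et al. (2010) combine location with deterministic production planning.

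Under uncertainty, constant factors are known for two-stage uncapacitated location (Ravi and Sinha 2006, Byrka and Srinivasan 2018) and for soft capacities (Cai et al. 2014). For multistage covering and location problems, Swamy and Shmoys (2012) obtain factors linear in the number of stages. For multistage capacity expansion, Ahmed and Sahinidis (2003), Huang and Ahmed (2009), and Yu and Shen (2024) give asymptotic or data-dependent guarantees.

These stochastic models do not combine metric transport with material that is stored from one stage to the next. Storage makes the time of service an adaptive decision, coupled across shipments by shared capacity. We know of no earlier guarantee in terms of the horizon alone for this setting, and Theorem 3 shows that the constant factors above do not extend to it.

### 2.2 Rounding, Duality and Hardness Techniques

Our hub selection adapts the primal-dual method of Jain and Vazirani (2001) to ordered facilities, in the spirit of Shmoys et al. (2004). The analysis views the dual of an optimal stopping problem as a flow on the scenario tree, as do Chen and Goldberg (2018). Its stack argument is a discrete form of the rising sun lemma of Riesz (1932).

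The hardness proof starts from Label Cover. Its contrast between balanced and monochromatic sets resembles reductions for vector scheduling (Chekuri and Khanna 2004) and hypergraph coloring (Guruswami and Lee 2018). The new ingredients are the transfer of capacity prices backward in time and the encoding of these constraints by storage.

## 3 Capacity Planning Model with Storage

### 3.1 Multistage Stochastic Model

Zones form a finite metric space $(\mathcal Z,d)$, where zero distances are allowed. The periods $1,\dots,T$ are divided into consecutive planning periods, and $l_t$ is the planning period containing $t$. Discount factors satisfy $\delta_1\ge\dots\ge\delta_T>0$.

The scenario tree has one node for each period and each history observable in that period. It may have several roots, and all leaves lie in period $T$. Node $n$ has parent $n^-$, children $\mathrm{ch}(n)$, and planning period $l(n)$. Its weight $p_n>0$ is its probability times its discount factor, so

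$$\sum_{n'\in\mathrm{ch}(n)}p_{n'}\le p_n. \tag{1}$$

At node $n$, an amount $s_{n,z}$ arrives in zone $z$. The unit costs of recycling, disposal and holding are $a_n$, $b_n$ and $h_n$.

A *plan* $y$ consists of integers $y_{z,l}\ge0$ that are nondecreasing in $l$. As in BattOpt, it is chosen before any uncertainty is revealed. Its planning cost is

$$C(y)=\sum_{t=1}^T\delta_t\sum_{z}f_z(y_{z,l_t}).$$

Its operating cost is

$$
\begin{aligned}
Q(y)=\min_{x\ge0}\ &\sum_{n,z}p_n\Big(a_nx^{\rm REC}_{n,z}+b_nx^{\rm DIS}_{n,z}+h_nx^{\rm INV}_{n,z}+\sum_{z'}d(z,z')x^{\rm TR}_{n,z,z'}\Big)\\
\text{s.t. }\ &x^{\rm REC}_{n,z}+x^{\rm DIS}_{n,z}+x^{\rm INV}_{n,z}+\sum_{z'}\big(x^{\rm TR}_{n,z,z'}-x^{\rm TR}_{n,z',z}\big)=x^{\rm INV}_{n^-,z}+s_{n,z},\\
&x^{\rm REC}_{n,z}\le y_{z,l(n)},
\end{aligned}
$$

with zero initial and final inventory. The problem is

$$\mathrm{OPT}=\min_y\ C(y)+Q(y). \tag{P}$$

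**Assumption 1.** The tree is given explicitly. The data are rational, and $s,a,b,h$ are nonnegative. Each $f_z:\mathbb Z_+\to\mathbb Q_+$ can be evaluated in polynomial time, is nondecreasing, and satisfies $f_z(0)=0$ and $f_z(y+y')\le f_z(y)+f_z(y')$.

Assumption 1 holds throughout, except that Proposition 2 drops subadditivity. It covers nondecreasing concave costs. It also covers the zonal cost $\lfloor y/u\rfloor f(u)+f(y\bmod u)$ that Brun and Sun derive for identical plants with concave cost $f$ and maximum size $u$, provided the number of plants is not capped. That function is the cheapest way to split $y$ among plants, so it is subadditive.

Model (P) omits BattOpt's multiple chemistries, its cathode production step, and its limit on the demand for recovered material.

### 3.2 Model Properties

Each positive supply is a *lot* $k$, with arrival node $n_k$, zone $z_k$ and size $s_k$. A *direct policy* keeps each lot in its own zone until it is recycled or disposed of. At every node $n$ in the subtree of $n_k$, it chooses nonnegative fractions with

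$$\sum_z\xi_{k,n,z}+\xi^{\rm DIS}_{k,n}+\xi^{\rm INV}_{k,n}=\xi^{\rm INV}_{k,n^-}. \tag{2}$$

The right side is 1 at $n=n_k$, and $\xi^{\rm INV}_{k,n}=0$ at leaves. The policy costs $\Psi(\xi)=\sum_ks_k\Psi_k(\xi)$, where

$$\Psi_k(\xi)=\sum_np_n\Big(\sum_z\big(a_n+d(z_k,z)\big)\xi_{k,n,z}+b_n\xi^{\rm DIS}_{k,n}+h_n\xi^{\rm INV}_{k,n}\Big). \tag{3}$$

Given capacity prices $\lambda_{n,z}\ge0$, define

$$V_n(z)=\min\Big\{b_n,\ \ a_n+\min_{z'}\big(d(z,z')+\lambda_{n,z'}\big),\ \ h_n+\sum_{n'\in\mathrm{ch}(n)}\frac{p_{n'}}{p_n}V_{n'}(z)\Big\}, \tag{4}$$

omitting the last term at leaves. This is the cost of clearing one unit from zone $z$ at these prices.

**Lemma 1.** *Each $V_n$ is nonnegative and 1-Lipschitz. For every plan $y$,*

$$Q(y)=\max_{\lambda\ge0}\ \sum_ks_kp_{n_k}V_{n_k}(z_k)-\sum_{n,z}p_n\lambda_{n,z}y_{z,l(n)}. \tag{5}$$

*Moreover, $Q(y)$ is the least cost of a direct policy satisfying $\sum_ks_k\xi_{k,n,z}\le y_{z,l(n)}$ for all $n,z$.*

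### 3.3 Relaxing the Model

Let $\Delta_l=\sum_{t:\,l_t\ge l}\delta_t$. Group the planning periods that share a value of $2^{\lceil\log_2\Delta_l\rceil}$ into an *epoch*. Number the epochs chronologically, write $\omega_e$ for that value, and let $e(n)$ be the epoch of node $n$. For $l$ in epoch $e$,

$$\Delta_l\le\omega_e<2\Delta_l,\qquad\sum_{e'\ge e}\omega_{e'}\le2\omega_e. \tag{6}$$

Let $\bar u\ge1$ be the least power of two that is at least $\sum_ks_k$. A *module* $i$ consists of a zone $z_i$, a size $u_i\in\{1,2,4,\dots,\bar u\}$, and a starting epoch $e_i$. Its cost per period is $f_i=f_{z_i}(u_i)$, and its unit cost is $c_i=f_i/u_i$. The modules *available* in epoch $e$ are $\mathcal I_e=\{i:e_i\le e\}$.

The relaxation buys an amount $q_i\ge0$ of each module and sends lots to modules. In (2) and (3), replace the destination $z$ by a module $i\in\mathcal I_{e(n)}$ located at $z_i$. Let $\mathcal P$ be the set of nonnegative $(q,\xi)$ satisfying (2) and

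$$\sum_ks_k\xi_{k,n,i}\le u_iq_i\qquad\text{for all }n,i, \tag{7}$$

$$\sum_{n\in P}\xi_{k,n,i}\le q_i\qquad\text{for all }k,i\text{ and all paths }P\text{ from }n_k\text{ to a leaf}. \tag{8}$$

This system has polynomial size. Put $\Phi(q)=\sum_i\omega_{e_i}f_iq_i$.

**Lemma 2.** *For every plan $y$ there is $(q,\xi)\in\mathcal P$ with $\Phi(q)\le8C(y)$ and $\Psi(\xi)=Q(y)$.*

Consequently $\mathrm{LP}=\min_{\mathcal P}\big(\Phi/8+\Psi\big)$ is a lower bound on OPT.

### 3.4 Modeling Extensions

*Technologies.* A technology with its own capacity cost and a constant extra cost per unit is an additional zone. It is attached to its location by an edge whose length is that extra cost.

*Revenues.* Suppose $a,b,h$ have arbitrary signs, and let $V^0_n$ be the value of (4) at $\lambda=0$. Replace the three costs by
$$a_n-V^0_n,\qquad b_n-V_n^0,\qquad h_n+\sum_{n'\in\mathrm{ch}(n)}(p_{n'}/p_n)V^0_{n'}-V^0_n.$$
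These are nonnegative, and by inventory balance the objective changes by a constant. Our guarantee then applies to the cost in excess of what free, unlimited capacity would achieve.

*Continuous capacity.* Let $f_z$ be nondecreasing and subadditive on $\mathbb R_+$, and put $\eta=\min_ks_k/(2T|\mathcal Z|)$. Set capacities below $\eta$ to zero, and replace every other $y$ by $\eta\lceil2y/\eta\rceil\le3y$. On any path, the deleted capacity served at most half of any lot. Doubling the other recycling and disposal fractions until the lot is exhausted restores feasibility and at most doubles every term of (3). Measuring capacity in integer multiples of $\eta$ therefore loses a factor of at most 3 in $C$ and 2 in $Q$.

## 4 Algorithmic Approach

### 4.1 Hub Selection

The algorithm moves fractional capacity to a few *hubs* whose unit cost is no larger. Some modules may move very far. The next lemma ensures that, in any ball, the modules that move much farther than its radius have little total weight.

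**Lemma 3.** *Given modules $\mathcal I$ with weights $w_i\ge0$, one can find in polynomial time a set $H\subseteq\mathcal I$ with $\sum_{j\in H}f_j\le\sum_if_iw_i$ and the following property. Let $\rho_i=\min\{d(z_i,z_j):j\in H,\ c_j\le c_i\}$, with $\min\emptyset=\infty$. For every zone $z$ and every $R\ge0$, the modules with $d(z,z_i)\le R$ and $\rho_i>6R$ have total weight less than 1.*

### 4.2 Rounding Algorithm

Let $\theta$ be the least integer with $\theta\ge2$ and $\theta^\theta>T$. Then $\theta=\Theta(\log T/\log\log T)$ as $T\to\infty$.

**Algorithm 1.**

1. Find $(q,\xi)\in\mathcal P$ minimizing $32\theta\,\Phi(q)+28\,\Psi(\xi)$.
2. For each epoch $e$, apply Lemma 3 to $\mathcal I_e$ with weights $2\theta q_i$. Let $H_e$ be the union of the sets obtained in epochs $1,\dots,e$.
3. In each epoch $e$, assign every $i\in\mathcal I_e$ to a nearest $j\in H_e$ with $c_j\le c_i$, if one exists.
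4. At the start of epoch $e$, build $\big\lceil12\theta\sum_iu_iq_i/u_j\big\rceil$ copies of each $j\in H_e$, where the sum is over the modules assigned to $j$ in that epoch.
5. Return the plan $\hat y$ whose capacity in each zone is the total size built there so far.

**Proposition 1.** *Applied to any $(q,\xi)\in\mathcal P$, steps 2–5 return a plan with $C(\hat y)\le32\theta\,\Phi(q)$ and $Q(\hat y)\le28\,\Psi(\xi)$.*

To see where $\theta$ comes from, follow one lot along one path of the tree and count its remaining good opportunities to be recycled. A delay that shrinks this count by a factor of at most $\theta$ can be absorbed by $O(\theta)$ times more capacity. The count can shrink by a factor $\theta$ at most $\log_\theta T$ times, and Lemma 3 limits the weight of the modules affected each time. The choice $\theta^\theta\approx T$ balances the two losses.

**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in polynomial time, and for every plan $y$,*

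$$C(\hat y)+Q(\hat y)\le256\,\theta\,C(y)+28\,Q(y).$$

*In particular, it is an $O(\log T/\log\log T)$-approximation for (P).*

## 5 Limits of Approximation

Call an instance *simple* if it has one planning period, no discounting, no holding cost, a tree metric, and capacity costs consisting of a nonnegative fixed charge plus a linear term.

**Theorem 2.** *Under Assumption 1, $\mathrm{OPT}\le256\,\theta\,\mathrm{LP}$. For infinitely many $T$ there are simple instances with $\mathrm{OPT}/\mathrm{LP}=\Omega(\log T/\log\log T)$.*

The next result shows that other methods cannot do much better.

**Theorem 3.** *Suppose a polynomial-time algorithm approximates (P) on simple instances within a factor $\alpha(T)$.*

1. *If $\alpha$ is constant, then P = NP.*
2. *If $\alpha(T)=O((\log T)^{1-\epsilon})$ for some $\epsilon\in(0,1)$, then 3SAT can be solved in quasi-polynomial time.*
3. *If $\alpha(T)=o(\log T/(\log\log T)^2)$, then for every $\epsilon>0$, 3SAT instances of size $\nu$ can be solved in time $2^{O(\nu^\epsilon)}$.*

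Brun and Sun also allow diseconomies of scale through piecewise concave costs. That extension is much harder to approximate.

**Proposition 2.** *Replace subadditivity in Assumption 1 by convexity. Unless FPT = W[1], no polynomial-time algorithm approximates (P) within $T^{1-\epsilon}$ for any $\epsilon\in(0,1)$.*

## 6 Conclusion

For model (P) with subadditive costs, the best polynomial-time approximation ratio is $(\log T)^{1-o(1)}$ unless NP has quasi-polynomial algorithms. Adding zones, scenarios or information stages within a fixed horizon does not worsen the guarantee. The constants in Theorem 1 are large, so the result concerns scaling and does not replace exact methods at current problem sizes.

Two questions remain open. One is the $\log\log T$ factor between Theorems 1 and 3. The other is whether a similar bound holds when a second processing step, such as cathode production, has its own capacities and inventory.

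## A Appendix

### A.1 Proofs of Model Properties

**Proof of Lemma 1.** Nonnegativity and the Lipschitz property follow from (1) and (4) by backward induction.

The program defining $Q(y)$ is feasible, since everything can be disposed of, and it is bounded below. Give the balance constraints multipliers $p_nV'_n(z)$ and the capacity constraints multipliers $p_n\lambda_{n,z}$. The dual has objective (5) with $V'$ in place of $V$. Its constraints are

$$V'_n(z)\le b_n,\qquad V'_n(z)\le a_n+\lambda_{n,z},\qquad V'_n(z)-V'_n(z')\le d(z,z'),$$

together with $p_nV'_n(z)\le p_nh_n+\sum_{n'\in\mathrm{ch}(n)}p_{n'}V'_{n'}(z)$ at nonleaf nodes. For fixed $\lambda$, the function $V$ satisfies these constraints, and backward induction gives $V'\le V$ for every other solution. Since supplies are nonnegative, (5) follows.

For direct policies, dualize only the capacity constraints. The inner problem separates by lot, and backward induction gives the value $s_kp_{n_k}V_{n_k}(z_k)$ for lot $k$. By strong duality, the least cost of a direct policy also equals (5). ∎

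**Proof of Lemma 2.** Let $Y_{z,e}$ be the capacity of zone $z$ in the last planning period of epoch $e$. If $Y_{z,e}\ge1$, set $q_i=1$ for the module with zone $z$, starting epoch $e$, and the smallest size that is at least $\min\{Y_{z,e},\bar u\}$. Then $f_i\le f_z(2Y_{z,e})\le2f_z(Y_{z,e})$. Set all other $q_i$ to zero.

Take an optimal direct policy for $y$, and send what it recycles in zone $z$ during epoch $e$ to this module. Constraints (7) and (8) hold, and $\Psi(\xi)=Q(y)$.

Let $g_{z,l}=f_z(y_{z,l})-f_z(y_{z,l-1})\ge0$, with $y_{z,0}=0$. Then $C(y)=\sum_{z,l}g_{z,l}\Delta_l$. Writing $e[l]$ for the epoch containing $l$, (6) gives

$$\Phi(q)\le2\sum_{z,l}g_{z,l}\sum_{e\ge e[l]}\omega_e\le8\sum_{z,l}g_{z,l}\Delta_l=8C(y).\qquad∎$$

### A.2 Proofs of the Approximation Guarantee

**Proof of Lemma 3.** A *request* is a triple $\tau=(z,R,c)$ whose set
$$N_\tau=\{i\in\mathcal I:d(z,z_i)\le R,\ c_i\le c\}$$
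has weight at least 1. Here $R$ ranges over distances between zones and $c$ over unit costs, so there are polynomially many requests.

Start with $\alpha_\tau=0$ for all requests, and process them in nondecreasing order of $R$. Skip $\tau=(z,R,c)$ if some previously selected module $j$ has $c_j\le c$ and $d(z,z_j)\le3R$. Otherwise call $\tau$ *active*, raise $\alpha_\tau$ until some $j\in N_\tau$ satisfies $\sum_{\tau':\,j\in N_{\tau'}}\alpha_{\tau'}=f_j$, and select $j$. Throughout, $\sum_{\tau:\,i\in N_\tau}\alpha_\tau\le f_i$ for all $i$.

For a selected module $j$, let $A_j$ be the set of active requests whose sets contain $j$. None of them is processed after $j$ is selected, since it would then be skipped. Scan the selected modules in reverse order, and put $j$ in $H$ if $A_j$ is disjoint from $A_{j'}$ for every $j'$ already in $H$. Then

$$\sum_{j\in H}f_j\le\sum_\tau\alpha_\tau\le\sum_\tau\alpha_\tau\sum_{i\in N_\tau}w_i\le\sum_if_iw_i.$$

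We claim that each request $(z,R,c)$ has a hub of unit cost at most $c$ within $5R$ of $z$. Immediately after it is processed, some selected $j$ has $c_j\le c$ and $d(z,z_j)\le3R$. If $j\in H$, we are done.

Otherwise, some $j'\in H$ was selected later than $j$, by a request $(z',R',c')$, and $A_j\cap A_{j'}$ contains a request of some radius $R''$. The processing order gives $R''\le\min\{R,R'\}$. Hence $d(z_j,z_{j'})\le2R''$ and $d(z',z_j)\le3R'$. Since $(z',R',c')$ was not skipped, $c_j>c'\ge c_{j'}$. Thus $c_{j'}\le c$ and $d(z,z_{j'})\le5R$, which proves the claim.

Finally, suppose $X=\{i:d(z,z_i)\le R,\ \rho_i>6R\}$ has weight at least 1. Let $i^*$ maximize $c_i$ on $X$, and let $R^*=\max_{i\in X}d(z,z_i)$. Then $(z,R^*,c_{i^*})$ is a request, and the claim gives $\rho_{i^*}\le6R^*\le6R$. This is a contradiction. ∎

**Proof of Proposition 1.**

*Step 1: Planning cost.* Let $F_e=\sum_{i\in\mathcal I_e}f_iq_i$. By (6), $\sum_e\omega_eF_e\le2\Phi(q)$. Every assigned module has a hub of no larger unit cost, so the copies built in epoch $e$ cost at most

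$$\sum_{j\in H_e}f_j+12\theta F_e\le2\theta\sum_{e'\le e}F_{e'}+12\theta F_e$$

per period. Subadditivity and (6) give

$$C(\hat y)\le\sum_e\omega_e\Big(2\theta\sum_{e'\le e}F_{e'}+12\theta F_e\Big)\le16\theta\sum_e\omega_eF_e\le32\theta\,\Phi(q).$$

*Step 2: Hub prices.* Fix $\lambda\ge0$ and define $V$ by (4). By Lemma 1, it suffices to bound the objective in (5) by $28\Psi(\xi)$.

For $i\in\mathcal I_{e(n)}$, let $\rho_{n,i}$ be the distance from $i$ to its hub in epoch $e(n)$, or $\infty$ if it has none. The sets $H_e$ grow, so $\rho_{n,i}$ is nonincreasing along every path. By Lemma 3, for all $n$, $z$ and $R\ge0$,

$$\sum\big\{q_i:\ i\in\mathcal I_{e(n)},\ d(z,z_i)\le R,\ \rho_{n,i}>6R\big\}<\frac1{2\theta}. \tag{9}$$

Let $\hat\lambda_{n,i}$ be the price at node $n$ in the zone of that hub. Set it to zero if $i$ is unavailable or has no hub. Step 4 of the algorithm ensures

$$12\theta\sum_iu_iq_i\hat\lambda_{n,i}\le\sum_z\lambda_{n,z}\hat y_{z,l(n)}. \tag{10}$$

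*Step 3: Moving prices backward in time.* Fix a module $i$. Call node $n$ *open* if $V_n(z_i)>5a_n$, and *priced* if $5\hat\lambda_{n,i}\ge V_n(z_i)$.

Walk down from a root with an initially empty stack. At each node, first push the node if it is open. Then, if it is priced, pop the top $\theta$ entries, or all entries if there are fewer. The set $M_i(n')$ popped at $n'$ depends only on the path from the root to $n'$. Define

$$\Lambda_{n,i}=\frac6{p_n}\sum_{n':\,n\in M_i(n')}p_{n'}\hat\lambda_{n',i}.$$

Since $|M_i(n')|\le\theta$,

$$\sum_np_n\Lambda_{n,i}\le6\theta\sum_np_n\hat\lambda_{n,i}. \tag{11}$$

We will use the following property.

(S) *If a downward path starts at an open node $n$ and has at most $\theta$ times as many open nodes as priced nodes, then $n$ is popped on that path.*

Indeed, if $n$ stays on the stack, each priced node of the path pops exactly $\theta$ entries, all pushed after $n$. The number of open nodes, including $n$, then exceeds $\theta$ times the number of priced nodes.

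*Step 4: Decomposing the value of a lot.* Fix a lot $k$ and write $v_n=V_n(z_k)$. A *thread* is a downward path that starts at $n_k$ and ends at any node. At nonleaf nodes, (4) gives

$$p_nv_n\le p_nh_n+\sum_{n'\in\mathrm{ch}(n)}p_{n'}v_{n'}.$$

Place mass $p_{n_k}v_{n_k}$ at $n_k$. At each nonleaf node, split the arriving mass between ending there and moving to each child, in proportion to the terms on the right. By induction, this defines a measure $\mu$ on threads, of total mass $p_{n_k}v_{n_k}$, such that

$$\mu\{P\ni n\}\le p_nv_n\ \text{ for all }n,\qquad\mu\{P\text{ ends at }n\}\le p_nh_n\ \text{ for nonleaf }n. \tag{12}$$

For $n\in P$, let $P[n]$ be the part of $P$ from $n$ onward, and put

$$R_P(n)=\tfrac1{14}\min_{n'\in P[n]}v_{n'}.$$

This is nondecreasing along $P$.

Call $n$ *counted* if $v_n>4a_n$. The *rank* of a counted node $n\in P$ is the number of counted nodes in $P[n]$. A *checkpoint* of $P$ is a counted node whose rank is one of $1,\theta,\theta^2,\dots$. Since $T<\theta^\theta$, a thread has at most $\theta$ checkpoints.

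Call module $i$ *bad for $P$* if, at some checkpoint $n^*$, it is available and satisfies $d(z_k,z_i)\le R_P(n^*)$ and $\rho_{n^*,i}>6R_P(n^*)$. By (8) and (9),

$$\sum_{i\text{ bad for }P}\ \sum_{n\in P}\xi_{k,n,i}\le\sum_{i\text{ bad for }P}q_i\le\tfrac12. \tag{13}$$

*Step 5: The key inequality.* Let $i$ be available at $n$, and write $d_i=d(z_k,z_i)$. We claim that

$$\mu\{P\ni n:\ i\text{ is not bad for }P\}\le p_n\big(6a_n+14d_i+\Lambda_{n,i}\big). \tag{14}$$

If $v_n\le6a_n$, this follows from (12). Assume $v_n>6a_n$, so that $n$ is counted.

First consider threads with $R_P(n)<d_i$. Each has a first node $n'\in P[n]$ with $v_{n'}<14d_i$. No such first node is a proper ancestor of another, so their weights sum to at most $p_n$ by (1). By (12), these threads have mass at most $14d_ip_n$.

Now let $P\ni n$ satisfy $R_P(n)\ge d_i$, with $i$ not bad for $P$. The Lipschitz property gives

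$$\tfrac{13}{14}v_{n'}\le V_{n'}(z_i)\le\tfrac{15}{14}v_{n'}\qquad\text{for all }n'\in P[n]. \tag{15}$$

Hence $n$ is open for $i$, and every node of $P[n]$ that is open for $i$ is counted. If $n$ has rank $r$, then $P[n]$ has at most $r$ open nodes.

Let $r^*$ be the largest power of $\theta$ not exceeding $r$, and let $n^*\in P[n]$ be the checkpoint of rank $r^*$. Module $i$ is available at $n^*$, and $d_i\le R_P(n^*)$. Since $i$ is not bad, $\rho_{n^*,i}\le6R_P(n^*)$. At each of the $r^*$ counted nodes $n'\in P[n^*]$ we therefore have

$$d_i+\rho_{n',i}\le7R_P(n^*)\le v_{n'}/2,\qquad a_{n'}<v_{n'}/4.$$

Recycling at the hub of $i$ is an option in (4), so $v_{n'}\le a_{n'}+d_i+\rho_{n',i}+\hat\lambda_{n',i}$. With (15), this yields

$$\hat\lambda_{n',i}\ge v_{n'}/4\ge V_{n'}(z_i)/5.$$

Thus $P[n]$ has at least $r^*$ priced nodes. Since $r<\theta r^*$, property (S) gives a node $n''\in P[n]$ with $n\in M_i(n'')$. This node is priced, so (12) and (15) give

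$$\mu\{P'\ni n''\}\le p_{n''}v_{n''}\le\tfrac{70}{13}\,p_{n''}\hat\lambda_{n'',i}\le6p_{n''}\hat\lambda_{n'',i}.$$

Summing over the distinct nodes $n''$ obtained in this way bounds the mass of the remaining threads by $p_n\Lambda_{n,i}$. This proves (14).

*Step 6: Summation.* If $P$ ends at $n_P$, then summing (2) along $P$ gives

$$1=\sum_{n\in P}\Big(\sum_i\xi_{k,n,i}+\xi^{\rm DIS}_{k,n}\Big)+\xi^{\rm INV}_{k,n_P}.$$

Integrate this identity against $\mu$. Bound the terms of bad modules by (13), and those of the other modules by (14). Bound the disposal and inventory terms by (12), using $v_n\le b_n$ and $\xi^{\rm INV}=0$ at leaves. The result is

$$p_{n_k}v_{n_k}\le\tfrac12p_{n_k}v_{n_k}+14\Psi_k(\xi)+\sum_{n,i}p_n\Lambda_{n,i}\xi_{k,n,i}.$$

The prices $\Lambda$ do not depend on $k$. Rearrange, multiply by $2s_k$, and sum over lots. Then (7), (11) and (10) give

$$
\begin{aligned}
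\sum_ks_kp_{n_k}V_{n_k}(z_k)&\le28\Psi(\xi)+2\sum_iu_iq_i\sum_np_n\Lambda_{n,i}\\
&\le28\Psi(\xi)+\sum_{n,z}p_n\lambda_{n,z}\hat y_{z,l(n)}.
\end{aligned}
$$

Since $\lambda$ was arbitrary, (5) gives $Q(\hat y)\le28\Psi(\xi)$. ∎

**Proof of Theorem 1.** The linear program has polynomial size, and the remaining steps take polynomial time. By Proposition 1, $C(\hat y)+Q(\hat y)$ is at most the optimal value in step 1. By Lemma 2, that value is at most $256\theta\,C(y)+28Q(y)$ for every plan $y$. ∎

### A.3 Proofs of the Lower Bounds

All instances in this section have one planning period, $\delta_t=1$ and $h_n=0$. We specify the capacity cost over the whole horizon, $F_z=Tf_z$. By Lemma 1 we may restrict attention to direct policies.

Theorems 2 and 3 use the same construction. Let $m\ge4$ be a power of two, and call the elements of $[m]=\{1,\dots,m\}$ *options*. Let $\mathcal G$ be a set of $N$ *gadgets*, and let $K\ge1$. A *test* is a pair $(X,A)$, where $X$ is a set of $K$ gadgets and $A\subseteq[m]$. A gadget that holds a set of options *misses* $A$ if that set is disjoint from $A$.

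**Lemma A.1.** *From a nonempty family $\mathcal E$ of tests one can build a simple instance with $N(4m^2)^m\le T\le2N(4m^2)^m$, in time polynomial in $T$ and $|\mathcal E|$, with the following properties.*

*(a) Suppose each gadget can be given at most $r$ options so that, in every test $(X,A)$, at most $4K/m$ members of $X$ miss $A$. Then $\mathrm{OPT}\le(2r+2)N$.*

*(b) Suppose that, whenever at least $N/2$ gadgets are given $m/2$ options each, there is a test $(X,A)$ such that all members of $X$ are among these gadgets and miss $A$. Then $\mathrm{OPT}\ge mN/8$.*

**Proof.** Put $M=4m^2$, $s=NM^{m+1}$ and $D=mNK|\mathcal E|$.

*Zones.* There is a center $o$, and there are zones $(g,0),\dots,(g,m)$ for each gadget $g$. Join $(g,0)$ to $(g,v)$ by an edge of length $D^v$ for $v\in[m]$, and to $o$ by an edge of length $D^{m+1}$. For $y>0$, set

$$F_{(g,v)}(y)=1+y/M^v,\qquad F_o(y)=\frac{mN}{4Ks}\,y.$$

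*Scenario tree.* Time is divided into phases $1,\dots,m+1$. Phase $v\le m$ has $s/M^v$ periods, and phase $m+1$ has one period. This gives the stated bounds on $T$.

Each test $(X,A)$ has a *main path* from period 1 to period $T$, whose nodes in phase $v$ have probability $D^{-v}/(|\mathcal E|Ks)$. In period 1, a lot of size $s$ arrives at $(g,0)$ for each $g\in X$. On the main path, $b_n=D^{m+2}$. The recycling cost there is zero in the phases $A\cup\{m+1\}$ and $D^{m+2}$ in all other phases. At the start of each phase, the leftover probability goes to a side path with no supply and $a_n=b_n=0$.

*Part (a).* Build capacity $M^v$ at $(g,v)$ for each option $v$ of $g$, and capacity $4Ks/m$ at $o$. This costs at most $2rN+N$.

If $g\in X$ has an option $v\in A$, recycle its lot at $(g,v)$ during phase $v$. Recycle the other lots at $o$ in period $T$. Dispose of everything on entering a side path. Each lot costs $1/(|\mathcal E|K)$, so the operating cost is at most 1.

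*Part (b).* Suppose a plan and a direct policy together cost less than $mN/8$. At least $N/2$ gadgets spend at most $m/2$ on capacity. Each of them has positive capacity for at most $m/2$ options. Pad these option sets to size $m/2$, and take the test $(X,A)$ given by the hypothesis.

We account for the $Ks$ units on its main path that are not recycled at $o$ in period $T$.

- Consider a unit that is disposed of, recycled in a phase outside $A\cup\{m+1\}$, or recycled in a phase $v\le m$ at distance at least $D^{v+1}$. It contributes at least $D/(|\mathcal E|Ks)=mN/s$ to the objective. There are at most $s/8$ such units.
- Any other unit of gadget $g$ recycled in a phase $v\in A$ uses a zone $(g,v')$ with $v'<v$, because $(g,v)$ has no capacity. These zones have total capacity at most $(m/2)M^{v-1}$. Over all phases this accounts for at most $m^2s/(2M)=s/8$ units per gadget.
- The total capacity outside $o$ is at most $(mN/8)M^m\le s/8$. This bounds what is recycled there in period $T$.

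Hence $o$ has capacity at least $Ks-Ks/8-s/4\ge5Ks/8$. This costs more than $mN/8$, a contradiction. ∎

**Proof of Theorem 2.** For the upper bound, apply Proposition 1 to a point attaining LP.

For the lower bound, take $N=K=1$, with one test for every $A\subseteq[m]$ of size $m/2$. Any $m/2$ options miss their complement, so Lemma A.1(b) gives $\mathrm{OPT}\ge m/8$.

In the relaxation, set $q_i=2/m$ for the module of size $M^v$ at $(g,v)$, for each $v\in[m]$. On the main path of test $A$, send a fraction $2/m$ of the lot to this module for each $v\in A$, spread evenly over phase $v$. Dispose of the remainder on side paths. Then (2), (7) and (8) hold, $\Psi=1$, and

$$\Phi\le2T\cdot m\cdot\frac2m\cdot\frac2T=8.$$

Thus $\mathrm{LP}\le2$. Since $\log T=\Theta(m\log m)$, the gap is $\Omega(\log T/\log\log T)$. ∎

For Theorem 3 we use the following standard consequence of the PCP theorem and parallel repetition.

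**Lemma A.2** (Arora et al. 1998, Raz 1998; see Feige 1998). *Given a 3SAT formula of size $\nu$ and an integer $m\ge1$, one can construct in time $\nu^{O(m)}$ the following objects:*

- *a simple biregular bipartite graph with sides $\mathcal U$ and $\mathcal W$;*
- *label sets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal W}$ of size $2^{O(m)}$;*
- *a map $\pi_{wu}:\Sigma_{\mathcal W}\to\Sigma_{\mathcal U}$ for each edge $wu$.*

*A labeling satisfies $wu$ if $\pi_{wu}$ sends the label of $w$ to the label of $u$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-4m}$ of them.*

**Proof of Theorem 3.** Let $m=2^r\ge4$ and apply Lemma A.2.

*Construction.* Choose an integer $\ell=O(m)$ such that $\ell\ge2m$ and $2^\ell$ is at least the size of both label sets. Embed $\Sigma_{\mathcal U}$ in the field $\mathbb F_{2^\ell}$. For each pair $(\beta,\gamma)$ of field elements, define $\varphi:\Sigma_{\mathcal U}\to[m]^r$ by reading the first $r^2\le\ell$ bits of $\beta\sigma+\gamma$. For a uniformly random pair, the values $\varphi(\sigma)$ are uniform and pairwise independent. We regard these as $2^{2\ell}$ maps, indexed by their pairs.

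The gadgets are the pairs $(u,\varphi)$ with $u\in\mathcal U$, so $N=\nu^{O(m)}$. Put $K=2m\ell$. Include $(X,A)$ as a test if $|X|=K$, $|A|=m/2$, and some $w\in\mathcal W$ satisfies both of the following conditions:

- Every $(u,\varphi)\in X$ has $u$ adjacent to $w$.
- For every $\sigma\in\Sigma_{\mathcal W}$, at most $4K/m$ gadgets $(u,\varphi)\in X$ have all entries of $\varphi(\pi_{wu}(\sigma))$ outside $A$.

The tests can be enumerated, and the instance of Lemma A.1 built, in time $\nu^{O(m^3)}$. The instance has $\log T=O(m\log(\nu m))$. If there are no tests, the argument below shows that the formula is satisfiable.

*Satisfiable formulas.* Take a labeling that satisfies all edges. Give $(u,\varphi)$ the entries of $\varphi$ at the label of $u$ as its options. The definition of a test and Lemma A.1(a) give $\mathrm{OPT}\le(2r+2)N$.

*Unsatisfiable formulas.* We verify the hypothesis of Lemma A.1(b). Suppose at least $N/2$ gadgets hold $m/2$ options each. There are at most $2^{m-1}$ sets of this size, so at least $2^{-m}N$ gadgets hold the same set $B$. Call these gadgets *marked*, and put $A=[m]\setminus B$. It suffices to find a test $(X,A)$ consisting of marked gadgets.

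For $\sigma\in\Sigma_{\mathcal U}$, let $\chi_\sigma(\varphi)=\mathbb I[\varphi(\sigma)\in B^r]-1/m$. Since $2^{-r}=1/m$, these functions have mean zero. They are pairwise orthogonal and have norm at most 1. Define

$$\psi_u(\sigma)=\mathbb E_\varphi\big[\mathbb I[(u,\varphi)\text{ is marked}]\,\chi_\sigma(\varphi)\big].$$

Bessel's inequality gives $\sum_\sigma\psi_u(\sigma)^2\le1$.

For $w\in\mathcal W$, let $\kappa_w$ be the marked fraction of the gadgets $(u,\varphi)$ with $u$ adjacent to $w$. Averaging over the neighbors $u$ of $w$, let

$$\varepsilon_w=\max_{\sigma\in\Sigma_{\mathcal W}}\big|\mathbb E_{u}\,\psi_u(\pi_{wu}(\sigma))\big|.$$

Label each $w$ by a maximizer $\sigma_w$. Label each $u$ at random, choosing each $\sigma$ with probability at least $\psi_u(\sigma)^2$. By biregularity, Jensen's inequality and Lemma A.2,

$$(\mathbb E_w\varepsilon_w)^2\le\mathbb E_{wu}\,\psi_u(\pi_{wu}(\sigma_w))^2\le2^{-4m}.$$

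Biregularity also gives $\mathbb E_w\kappa_w\ge2^{-m}$. Hence some $w$ satisfies

$$\frac{\kappa_w}m-\varepsilon_w\ge\frac{2^{-m}}m-2^{-2m}\ge\frac{2^{-m-1}}m.$$

Let $X_w$ be the set of marked gadgets adjacent to this $w$. Then $|X_w|\ge2^{2\ell-m-1}\ge K$. For each $\sigma\in\Sigma_{\mathcal W}$, the fraction of $X_w$ with $\varphi(\pi_{wu}(\sigma))\in B^r$ is at most

$$\frac{\kappa_w/m+\varepsilon_w}{\kappa_w}\le\frac2m.$$

Draw a uniformly random $K$-subset $X$ of $X_w$. For fixed $\sigma$, the expected number of such gadgets in $X$ is at most $2K/m=4\ell$. The Chernoff bound remains valid without replacement (Hoeffding 1963), so this number exceeds $4K/m$ with probability at most $e^{-4\ell/3}<2^{-\ell}$. By a union bound over $\sigma$, some $X$ makes $(X,A)$ a test. Therefore $\mathrm{OPT}\ge mN/8$.

*Consequences.* The cost of a plan can be computed by linear programming. A polynomial-time algorithm with $\alpha(T)<m/(16(\log_2m+1))$ on these instances therefore decides the formula in time $\nu^{O(m^3)}$.

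1. For constant $\alpha$, take $m$ to be a large constant.
2. Take $m=\Theta((\log\nu)^{1/\epsilon})$. Then $\log T=O(m^{1+\epsilon})$, so $\alpha(T)=O(m^{1-\epsilon^2})=o(m/\log m)$. The running time is quasi-polynomial.
3. Take $m=\Theta(\nu^{\epsilon/4})$. Then $T\to\infty$ and $\log T=O(m\log m)$, so $\alpha(T)=o(m/\log m)$. The running time is $2^{O(\nu^\epsilon)}$. ∎

**Proof of Proposition 2.** Karthik et al. (2019) prove the following, assuming FPT ≠ W[1]. For no computable function $G$ is there a polynomial-time algorithm that, given $k$ and a graph with a dominating set of size $k$, finds a dominating set of size at most $G(k)$.

Take such a graph with $\nu$ vertices. Choose $T$, depending only on $k$ and $\epsilon$, with $(k+1)T^{1-\epsilon}\le T-2$, and put $U=\nu T$. The zones form a star with center $o$, one leaf per vertex, and edges of length $U$. The capacity costs are convex:

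$$F_j(y)=y+T(y-1)^+\ \text{ at each leaf }j,\qquad F_o(y)=T(y-U)^+.$$

Recycling is free. Period 1 reveals a uniformly random vertex $v$, and $T-1$ units arrive at each leaf in its closed neighborhood $N[v]$. In period $T$, with conditional probability $U^{-2}$, there is a *surge*: a further $U-(|N[v]|-1)(T-1)\ge0$ units arrive at $o$, bringing the total supply to $U+T-1$. Without a surge, disposal is free in period $T$. At all other nodes, set $b_n=T/p_n$.

Consider the plan with capacity 1 on a dominating set of size $k$ and capacity $U$ at $o$. For every $v$, one lot is recycled in place before period $T$. In a surge, the remaining $U$ units are recycled at $o$, at expected cost at most 1. Thus $\mathrm{OPT}\le k+1$.

A $T^{1-\epsilon}$-approximation therefore returns a plan of cost at most $T-2$. It has capacity at most $U$ at $o$ and total capacity at most $T-2$ at the leaves. Suppose it has no capacity on $N[v]$ for some $v$. On the surge path of $v$, at least one unit must be disposed of or be recycled before period $T$ at distance at least $U$. Either choice contributes at least $T$ per unit to the objective, a contradiction.

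The leaves with positive capacity thus form a dominating set of size at most $T-2$. This bound depends only on $k$, which contradicts the cited theorem. ∎
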